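\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Cert}{Cert}

\title[Hidden higher degree model]{Acceleration for Variational Inequalities with a Hidden Higher Degree Model: a Phase Transition at $q=2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

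\keywords{Inexact model, Variational inequality, Fast gradient method, Extragradient method, Cyclic monotonicity, Oracle complexity, Lower bound.}

\begin{document}

\begin{abstract}
The inexact $(\delta,L,q)$-model of a variational inequality \cite{Alkousa} is normally given to the method as an oracle. We ask what its mere existence is worth. The operator is monotone, $M$-Lipschitz and known to have a model of degree $q\in[0,2)$, but only values of the operator can be computed. We determine the dimension-free deterministic complexity of this problem in all parameters. The upper and lower bounds match up to a constant factor for $q=0$ and for $q>1$, up to a subpolynomial factor for $q=2/3$, and up to a polylogarithmic factor otherwise. The answer has a phase transition. With the other parameters fixed, the complexity is $M^{1/2+o(1)}$ for $q\ge 2/3$, as in convex minimization, and $M^{(2-2q)/(2-q)+o(1)}$ for $q<2/3$. Thus the value $2/3$, known from an upper estimate of error accumulation in the fast gradient method, is the exact threshold for full acceleration of an operator that need not have a potential. The upper bound is attained by a multilevel fast extragradient method, which we analyze through an isoperimetric inequality for closed polygons.
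\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Monotone variational inequalities (VIs) cover convex minimization, saddle point problems and many equilibrium problems. In high dimension they are usually solved by methods that only evaluate the operator and project onto the feasible set. For an $M$-Lipschitz operator on a set of radius $R$, the extragradient method reaches accuracy $\eps$ in $O(MR^2/\eps)$ evaluations \cite{Korpelevich,Nemirovski2004}, and this is optimal \cite{Nemirovsky1992}. When the operator is a gradient, the fast gradient method needs only $O(\sqrt{MR^2/\eps})$ evaluations \cite{Nesterov1983}.

Several works carry this square root over to operators that are not gradients. Chen, Lan and Ouyang \cite{CLO} treat the sum of a gradient and a Lipschitz monotone operator. Chen and Wei \cite{ChenWei} treat the sum of a gradient and a skew-symmetric matrix, and Lee, Ryu and Yun \cite{LRY} use decompositions of Asplund type. All these methods access the two summands separately. Without a splitting, Azizian et al.\ \cite{Azizian} obtain acceleration when the spectrum of the Jacobian lies in a thin ellipse. For nonlinear operators their guarantees are local.

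Inexact models give a more flexible description of structure. The $(\delta,L)$-oracle of \cite{DGN} was extended to convex models in \cite{GT} and to VIs in \cite{Stonyakin}. Nabou, Glineur and Necoara \cite{Nabou} replaced the constant error $\delta$ by $\delta\|x-y\|^q$. Alkousa, Stonyakin, Gasnikov, Abdo and Alcheikh \cite{Alkousa} combined the two ideas in the $(\delta,L,q)$-model. For minimization, the fast gradient estimates in \cite{Nabou,Alkousa} contain the error term $\delta R^qN^{1-3q/2}$, which stays bounded in the number $N$ of steps when $q\ge2/3$. More general error profiles for minimization are studied in \cite{Nesterov2025,ZG}. For VIs, \cite{Alkousa} proposes a non-accelerated method whose steps minimize the model, and the value $2/3$ plays no role there.

A model may contain an arbitrary convex function, so minimizing it can be expensive. It may also be unknown. For example, in a game that is close to a potential game, one observes the gradients of the players and not the potential. This leads to the following question.

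\begin{quote}
\emph{Suppose that a Lipschitz monotone operator has a $(\delta,L,q)$-model, but the model is hidden from the method. How many evaluations of the operator does this knowledge save?}
\end{quote}

We show that the number of evaluations needed is essentially
\begin{equation}\label{eq:Nstar}
N_*=\min\left\{\frac{MR^2}{\eps},\ \max\left\{\sqrt{\frac{MR^2}{\eps}},\ \frac{\sqrt{ML}\,R^2}{\eps},\ N_\delta\right\}\right\},
\end{equation}
where
\begin{equation}\label{eq:Ndelta}
N_\delta=
\begin{cases}
M^{\frac{2-2q}{2-q}}\,\delta^{\frac{2}{2-q}}\,R^2\,\eps^{-2}, & 0\le q\le 2/3,\\[3pt]
M^{\frac12}\,\delta^{\frac1q}\,R^2\,\eps^{-\frac12-\frac1q}, & 2/3\le q<2.
\end{cases}
\end{equation}
We carry the term in $L$ along because it is part of the model. Our subject is the term $N_\delta$ and its dependence on the degree, for which we know of no earlier bounds in this setting.

\subsection{Contributions}
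\begin{itemize}
\item We show that a model of degree $q$ forces an isoperimetric inequality on the operator. It bounds the failure of cyclic monotonicity along a closed polygon in terms of the length of the polygon (Lemma \ref{lem:iso}).

\item We construct a method that uses only values of the operator and projections. It needs $O(N_*)$ evaluations if $q=0$ or $q>1$. For $0<q\le1$ the bound has an additional factor, which is polylogarithmic if $q\ne2/3$ and subpolynomial if $q=2/3$ (Theorem \ref{th:upper}).

\item We prove that every deterministic method needs at least $cN_*$ evaluations, with an absolute constant $c>0$ (Theorem \ref{th:lower}).

\item We conclude that every positive degree improves the exponent of $M$ in the extragradient bound, and that this exponent equals $1/2$ exactly when $q\ge2/3$ (Corollary \ref{cor:exponent}). The usual reduction of degree $q$ to degree zero cannot give these exponents (Remark \ref{rem:reduction}).
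\end{itemize}

\subsection{Paper Organization}
Sect.~\ref{sec:basics} fixes the problem and the notation. Sect.~\ref{sec:model} defines the class of operators, gives examples and proves the isoperimetric inequality. The method is analyzed in Sect.~\ref{sec:upper}, and the lower bound is proved in Sect.~\ref{sec:lower}. Sect.~\ref{sec:threshold} discusses the threshold, and Sect.~\ref{sec:conclusion} lists what remains open.

\section{Problem Statement and Fundamentals}\label{sec:basics}

Let $Q\subset\R^n$ be convex and compact, let $z_0\in Q$, and assume that $\|u-z_0\|\le R$ for all $u\in Q$. The norm is Euclidean, and $\Pi_Q$ is the projection onto $Q$. The operator $g:Q\to\R^n$ is monotone and $M$-Lipschitz:
\[
\la g(x)-g(y),x-y\ra\ge0,\qquad \|g(x)-g(y)\|\le M\|x-y\|,\qquad \forall x,y\in Q .
\]
We look for a point $\widehat x\in Q$ such that
\begin{equation}\label{eq:problem}
\Gap(\widehat x):=\max_{u\in Q}\la g(u),\widehat x-u\ra\le\eps .
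\end{equation}
We use the classical fact that every continuous $G:Q\to\R^n$ has a strong solution, that is, a point $p\in Q$ with $\la G(p),u-p\ra\ge0$ for all $u\in Q$.

Throughout, $0<\eps\le MR^2$, $\delta\ge0$, $L\ge0$, $q\in[0,2)$ and $0^0=1$. We put
\begin{equation}\label{eq:params}
X=\frac{MR^2}{\eps},\qquad
\eps_0=\delta^{\frac2{2-q}}M^{-\frac q{2-q}},\qquad
\gamma=\max\left\{1,\frac{2q}{2-q}\right\},
\end{equation}
\begin{equation}\label{eq:nu}
\nu=\max\left\{1,\ \min\left\{\sqrt X,\ \sqrt{M/L},\ (\eps/\eps_0)^{1/\gamma}\right\}\right\},
\end{equation}
where division by zero gives $+\infty$. Then $1\le\nu\le\sqrt X$, and \eqref{eq:Nstar} reads
\[
N_*=X/\nu .
\]
So $\nu$ is the gain over the extragradient method. We also write
\[
H_q(m)=\sum_{k=1}^m k^{-q}.
\]
The symbol $C_q$ denotes constants that are at least $1$ and depend only on $q$.

\section{Hidden $(\delta,L,q)$-model: Definitions and Examples}\label{sec:model}

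The following is \cite[Definition 7.1]{Alkousa}, written for the VI with operator $g$. We allow $\delta$ and $L$ to vanish.

\begin{definition}\label{def:model}
A function $\psi:Q\times Q\to\R$ is a \emph{$(\delta,L,q)$-model} of $g$ if, for all $x,y,z\in Q$,
\begin{enumerate}
\item[(i)] $\la g(y),x-y\ra\le\psi(x,y)+\delta\|x-y\|^q$;
\item[(ii)] $\psi(\cdot,y)$ is convex;
\item[(iii)] $\psi(x,x)=0$;
\item[(iv)] $\psi(x,y)+\psi(y,x)\le\delta\|x-y\|^q$;
\item[(v)] the three-point inequality holds:
\begin{align*}
\psi(x,y)\le\psi(x,z)+\psi(z,y)&+\frac L2\left(\|z-x\|^2+\|z-y\|^2\right)\\
&+\frac\delta2\left(\|z-x\|^q+\|z-y\|^q\right).
\end{align*}
\end{enumerate}
\end{definition}

\begin{definition}\label{def:complexity}
Let $\cG(Q)$ be the class of monotone $M$-Lipschitz operators on $Q$ that have a $(\delta,L,q)$-model. The \emph{complexity} $\cN$ is the least integer $N$ with the following property. For all $n$, $Q$ and $z_0$ as in Sect.~\ref{sec:basics}, some deterministic method solves \eqref{eq:problem} for every $g\in\cG(Q)$ with at most $N$ evaluations of $g$. The method knows $Q$, $z_0$ and all the parameters, but has no access to $\psi$.
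\end{definition}

The next two examples will also supply the models for the lower bound.

\begin{example}[\textit{Perturbed gradients}]\label{ex:sum}
Let $g=\nabla f+A$, where $f$ is convex and differentiable, and put
\[
\psi(x,y)=f(x)-f(y)+\la A(y),x-y\ra .
\]
Conditions (i)--(iii) hold, and
\begin{align*}
\psi(x,y)+\psi(y,x)&=\la A(y)-A(x),x-y\ra,\\
\psi(x,y)-\psi(x,z)-\psi(z,y)&=\la A(y)-A(z),x-z\ra .
\end{align*}
If $A$ is monotone and $L$-Lipschitz, then $\psi$ is a $(0,L,q)$-model. If $q\ge1$ and $\|A(x)-A(y)\|\le\frac\delta2\|x-y\|^{q-1}$, then $\psi$ is a $(\delta,0,q)$-model, because $s^{q-1}t\le s^q+t^q$ for $s,t\ge0$. In both cases the method sees only the sum $\nabla f+A$.
\end{example}

\begin{example}[\textit{Approximate subgradients}]\label{ex:sub}
Suppose that, for some convex $f$,
\begin{equation}\label{eq:sub}
\la g(y),x-y\ra\le f(x)-f(y)+\delta\|x-y\|^q,\qquad\forall x,y\in Q .
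\end{equation}
Then $\psi(x,y)=f(x)-f(y)$ is a $(\delta,0,q)$-model.

For instance, let $f$ be $M_f$-Lipschitz, and let $g(y)$ be a subgradient of $f$ at a point within distance $\Delta$ of $y$ (compare \cite[Example 3.8]{Alkousa}). Then $\la g(y),x-y\ra$ exceeds $f(x)-f(y)$ by at most $2M_f\min\{\Delta,\|x-y\|\}$. Hence \eqref{eq:sub} holds for every $q\le1$ with $\delta=2M_f\Delta^{1-q}$.
\end{example}

Subdifferentials of convex functions are characterized by cyclic monotonicity \cite{Rockafellar}. A model gives an approximate form of this property. The proof uses Young's device of removing one point at a time \cite{Young}.

\begin{lemma}\label{lem:iso}
Let $g$ have a $(\delta,L,q)$-model. Let $w_1,\dots,w_m\in Q$, $w_0=w_m$ and $\ell=\sum_{i=1}^m\|w_i-w_{i-1}\|$. Then
\begin{equation}\label{eq:iso}
\sum_{i=1}^m\la g(w_i),w_{i-1}-w_i\ra\le 3L\ell^2+9\delta H_q(m)\,\ell^q .
\end{equation}
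The same inequality holds for $x\mapsto g(x)+\mu x+v$, for all $\mu\ge0$ and $v\in\R^n$.
\end{lemma}

\begin{proof}
Exchange $y$ and $z$ in (v), add $\psi(z,y)$ to both sides and use (iv). With $t=\|x-z\|+\|z-y\|$, this gives
\begin{equation}\label{eq:reverse}
\psi(x,z)+\psi(z,y)\le\psi(x,y)+Lt^2+2\delta t^q .
\end{equation}
A closed polygon with $k\ge2$ vertices and length at most $\ell$ has a vertex whose two edges have total length at most $2\ell/k$. Removing this vertex does not increase the length. Remove vertices in this way until one is left, and apply \eqref{eq:reverse} each time. By (iii),
\[
\sum_{i=1}^m\psi(w_{i-1},w_i)\le\sum_{k=2}^m\left(\frac{4L\ell^2}{k^2}+\frac{8\delta\ell^q}{k^q}\right)\le3L\ell^2+8\delta H_q(m)\ell^q .
\]
The $k$-th longest edge has length at most $\ell/k$. So the errors in (i) add up to at most $\delta H_q(m)\ell^q$, and \eqref{eq:iso} follows. Finally,
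\[
\sum_{i=1}^m\la\mu w_i+v,w_{i-1}-w_i\ra=-\frac\mu2\sum_{i=1}^m\|w_i-w_{i-1}\|^2\le0 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:quadratic}
For $c\ge0$ and $\sigma>0$ we have
\[
c\ell^q\le\frac{\ell^2}{2\sigma}+c^{\frac2{2-q}}(2\sigma)^{\frac q{2-q}},
\]
as one sees by comparing $\ell^{2-q}$ with $2\sigma c$. Hence, if $6L\sigma\le1$, the right-hand side of \eqref{eq:iso} is at most
\[
\frac{\ell^2}{\sigma}+\Gamma(m,\sigma),\qquad
\Gamma(m,\sigma):=\bigl(9\delta H_q(m)\bigr)^{\frac2{2-q}}(2\sigma)^{\frac q{2-q}} .
\]
\end{remark}

\section{Multilevel fast extragradient method}\label{sec:upper}

The plan is to build an approximate proximal step with a long step size out of many steps with a short one, and then to repeat this construction. The building block is an accelerated proximal scheme in the style of \cite{Guler,MS}, applied to a regularized operator as in \cite{Catalyst}. The usual analysis of such schemes relies on an objective function. Here there is none, and Lemma \ref{lem:iso} takes its place.

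\subsection{Proximal certificates}

A \emph{weighted point} $w$ is a finite list of points of $Q$ with nonnegative weights that sum to one. We treat it as a random vector and write $\E$ for the weighted average. This is only notation, and the method is deterministic. The next definition combines the relative error criterion of \cite{SS} with the accuracy certificates of \cite{NOR}.

\begin{definition}\label{def:cert}
Let $F:Q\to\R^n$, $z\in\R^n$, $\lambda>0$ and $E\ge0$. A weighted point $w$ is a \emph{$(\lambda,E)$-certificate for $F$ at $z$} if
\begin{equation}\label{eq:cert}
\lambda\E\la F(w),w-u\ra+\frac14\E\|w-z\|^2\le\frac12\|u-z\|^2+\lambda E,\qquad\forall u\in Q .
\end{equation}
\end{definition}

Put $z^+=\Pi_Q(z-\lambda\E F(w))$. The right-hand side of \eqref{eq:cert} minus the left-hand side is a $1$-strongly convex function of $u$. It is nonnegative on $Q$ and attains its minimum over $Q$ at $z^+$. Therefore, for all $u\in Q$,
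\begin{equation}\label{eq:cert2}
\lambda\E\la F(w),w-u\ra+\frac14\E\|w-z\|^2\le\frac12\|u-z\|^2-\frac12\|u-z^+\|^2+\lambda E .
\end{equation}

\begin{lemma}\label{lem:base}
Let $F$ be $2M$-Lipschitz, $\lambda=1/(4M)$ and $z\in\R^n$. Then the point $w=\Pi_Q(z-\lambda F(\Pi_Qz))$ is a $(\lambda,0)$-certificate for $F$ at $z$.
\end{lemma}

\begin{proof}
By the optimality condition for the projection,
\begin{align*}
\lambda\la F(\Pi_Qz),w-u\ra&\le\la z-w,w-u\ra\\
&=\tfrac12\|u-z\|^2-\tfrac12\|w-z\|^2-\tfrac12\|w-u\|^2 .
\end{align*}
Since $\|w-\Pi_Qz\|\le\|w-z\|$, we also have
\[
\lambda\la F(w)-F(\Pi_Qz),w-u\ra\le\tfrac14\|w-z\|^2+\tfrac14\|w-u\|^2 .
\]
It remains to add the two inequalities.
\end{proof}

\subsection{The method and its convergence rate}

Fix $J\ge0$ and integers $b_1,\dots,b_J\ge4$, and put
\[
P_0=1,\qquad P_j=b_1\cdots b_j,\qquad P=P_J,\qquad\lambda_j=\frac{P_j^2}{4M}.
\]
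Let $t_0=0$, and let $t_k$ be the positive root of $t_k^2-t_k=t_{k-1}^2$. Then
\begin{equation}\label{eq:t}
t_1=1,\qquad\frac{k+1}2\le t_k\le k,\qquad t_1+\dots+t_k=t_k^2,\qquad k\ge1 .
\end{equation}

\begin{algorithm}[H]
\caption{The procedure $\Cert_j(F,z)$.}\label{alg:cert}
\begin{algorithmic}[1]
\STATE If $j=0$, return the point $\Pi_Q(z-\lambda_0F(\Pi_Qz))$.
\STATE Set $B=32b_j$, $x_0=u_0=z$ and $G(x)=F(x)+(x-z)/\lambda_j$.
\FOR{$k=1,\dots,B$}
\STATE $y_k=(1-1/t_k)x_{k-1}+u_{k-1}/t_k$.
\STATE $w_k=\Cert_{j-1}(G,y_k)$.
\STATE $x_k=\E w_k$ and $y_k^+=\Pi_Q(y_k-\lambda_{j-1}\E G(w_k))$.
\STATE $u_k=u_{k-1}+t_k(y_k^+-y_k)$.
\ENDFOR
\STATE Return the mixture of $w_k$, $B/2<k\le B$, with weights proportional to $t_k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Multilevel fast extragradient method.}\label{alg:main}
\textbf{Inputs:} $z_0\in Q$, $M$, integers $b_1,\dots,b_J\ge4$ and $K\ge1$.
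\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE $w^{(k)}=\Cert_J(g,z_{k-1})$.
\STATE $z_k=\Pi_Q\bigl(z_{k-1}-\lambda_J\E g(w^{(k)})\bigr)$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\widehat x=\frac1K\sum_{k=1}^K\E w^{(k)}$.
\end{algorithm}

A call of $\Cert_0$ evaluates $g$ twice, at $\Pi_Qz$ and at the returned point. No other evaluations are needed. A weighted point is used only through $\E w$ and $\E g(w)$, so the method stores $O(J+1)$ vectors. For $J=0$ it is the extragradient method.

The following lemma describes one level of the recursion.

\begin{lemma}\label{lem:level}
Consider a call $\Cert_j(F,z)$ with $j\ge1$, where $F$ is continuous and monotone. Write $\lambda=\lambda_{j-1}$, $\Lambda=\lambda_j$ and $\sigma=1600B^2\lambda$. Assume that every $w_k$ is a $(\lambda,E)$-certificate for $G$ at $y_k$. Assume also that, for some $\Gamma\ge0$,
\begin{equation}\label{eq:cycle}
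\sum_{i=1}^m\la G(v_i),v_{i-1}-v_i\ra\le\frac{\ell^2}\sigma+\Gamma
\end{equation}
for every closed polygon $v_1,\dots,v_m=v_0$ in $Q$ with $m\le B+1$, where $\ell$ is its length. Then the output is a $\bigl(\Lambda,128(BE+\Gamma)\bigr)$-certificate for $F$ at $z$.
\end{lemma}

\begin{proof}
Note that $\lambda B^2=1024\Lambda$. Let $p$ be a strong solution for $G$, and let $\rho=\|z-p\|$. The run determines the distributions of $w_1,\dots,w_B$. We regard these as \emph{independent} random vectors, and write $|\xi|_2=(\E\|\xi\|^2)^{1/2}$. Put
\[
d_k(u)=\E\la G(w_k),w_k-u\ra,\qquad c_k=\E\la G(w_k),x_{k-1}-w_k\ra,
\]
\[
s_k=|w_k-y_k|_2,\qquad\Delta_{i,m}=\sum_{k=i+1}^mc_k .
\]

\emph{Step 1: an energy inequality.}
For $u\in Q$, the point $v=(1-1/t_k)x_{k-1}+u/t_k$ belongs to $Q$; for $k=1$ it equals $u$. We have $v-y_k=(u-u_{k-1})/t_k$ and $v-y_k^+=(u-u_k)/t_k$. Apply \eqref{eq:cert2} to $w_k$ at the test point $v$ and multiply by $t_k^2$:
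\begin{multline}\label{eq:onestep}
\lambda\bigl(t_kd_k(u)-t_{k-1}^2c_k\bigr)+\frac14t_k^2s_k^2\\
\le\frac12\|u-u_{k-1}\|^2-\frac12\|u-u_k\|^2+\lambda t_k^2E .
\end{multline}
For $1\le i\le m\le B$, let $\ell_{i,m}$ be the length of the closed polygon $p,w_i,\dots,w_m$. For this polygon the left-hand side of \eqref{eq:cycle} is
\[
\la G(w_i),p-w_i\ra+\sum_{k=i+1}^m\la G(w_k),w_{k-1}-w_k\ra+\la G(p),w_m-p\ra .
\]
The last term is nonnegative. By independence, the $k$-th term of the sum has expectation $c_k$. Hence
\begin{equation}\label{eq:eta}
\Delta_{i,m}-d_i(p)\le\eta_i:=\Gamma+\frac1\sigma\max_{i\le m'\le B}\E\ell_{i,m'}^2 .
\end{equation}
Let $1\le m\le m'\le B$. By \eqref{eq:t} and \eqref{eq:eta},
\begin{align*}
\sum_{k=1}^m\bigl(t_kd_k(p)-t_{k-1}^2c_k\bigr)
&=\sum_{i=1}^mt_i\bigl(d_i(p)-\Delta_{i,m'}+\Delta_{m,m'}\bigr)\\
&\ge t_m^2\Delta_{m,m'}-\sum_{i=1}^mt_i\eta_i .
\end{align*}
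Summing \eqref{eq:onestep} with $u=p$ over $k\le m$, we obtain
\begin{equation}\label{eq:energy}
2\lambda t_m^2\Delta_{m,m'}+\|u_m-p\|^2+\frac12\sum_{k=1}^mt_k^2s_k^2\le S^2,
\end{equation}
where the finite number $S\ge0$ is defined by
\[
S^2=\rho^2+2\lambda B^3E+2\lambda\sum_{i=1}^Bt_i\eta_i .
\]

\emph{Step 2: the trajectory is short.}
Taking $m'=m$ in \eqref{eq:energy} gives $\sum_kt_k^2s_k^2\le2S^2$ and $\|u_m-p\|\le S$. The second bound also holds for $m=0$. Since $\sum_kt_k^{-2}\le3$, the Cauchy--Schwarz inequality gives $\sum_ks_k\le\frac52S$.

We have $y_1=u_0$. For $k\ge2$, the point $y_k$ is a convex combination of $u_{k-1}$ and $x_{k-1}$, and $\|x_{k-1}-p\|\le|w_{k-1}-p|_2$. By induction,
\[
|w_k-p|_2\le S+s_1+\dots+s_k\le\tfrac72S .
\]
The mean minimizes the mean square distance, so $|w_{k-1}-x_{k-1}|_2\le s_{k-1}$. Thus, for $k\ge2$,
\[
|w_k-w_{k-1}|_2\le s_k+\frac{\|u_{k-1}-x_{k-1}\|}{t_k}+s_{k-1}\le s_k+s_{k-1}+\frac{9S}k .
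\]
Minkowski's inequality and $\ln t\le2(\sqrt t-1)$ now give
\[
(\E\ell_{i,m}^2)^{1/2}\le7S+5S+9S\ln(B/i)\le20S\sqrt{B/i}.
\]
Since $t_i\le i$, it follows that
\[
\sum_{i=1}^Bt_i\eta_i\le B^2\Gamma+\frac{400B^2S^2}\sigma=B^2\Gamma+\frac{S^2}{4\lambda}.
\]
Substituting this into the definition of $S$, we get
\begin{equation}\label{eq:S}
S^2\le2\rho^2+4\lambda B^2(BE+\Gamma).
\end{equation}

\emph{Step 3: averaging over the second half.}
Let $B'=B/2$. By \eqref{eq:energy}, $\lambda\Delta_{i,B}\le S^2/(2t_i^2)$ for $1\le i\le B$. Hence, by \eqref{eq:t},
\begin{align*}
\lambda\sum_{k=B'+1}^Bt_{k-1}^2c_k
&=\lambda t_{B'}^2\Delta_{B',B}+\lambda\sum_{i=B'+1}^Bt_i\Delta_{i,B}\\
&\le\frac{S^2}2\Bigl(1+\sum_{i=B'+1}^B\frac1{t_i}\Bigr)\le\frac32S^2 .
\end{align*}
Also $\frac12\|u-u_{B'}\|^2\le\|u-p\|^2+S^2$ and $\lambda E\sum_kt_k^2\le\frac12S^2$. Summing \eqref{eq:onestep} over $B'<k\le B$, we find
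\[
\lambda\sum_{k=B'+1}^Bt_kd_k(u)\le\|u-p\|^2+3S^2 .
\]
Moreover, $\lambda\sum_{k>B'}t_k\ge\lambda B^2/8=128\Lambda$. Let $w$ be the output, and put $\zeta=96\Lambda(BE+\Gamma)$. Using \eqref{eq:S}, we get
\begin{equation}\label{eq:tail}
\Lambda\E\la G(w),w-u\ra\le\frac{\|u-p\|^2+6\rho^2}{128}+\zeta,\qquad\forall u\in Q .
\end{equation}

\emph{Step 4: removing the regularization.}
Put
\[
\alpha=\E\|w-p\|^2,\qquad\beta=\E\|w-z\|^2,\qquad\chi=\E\|w-u\|^2 .
\]
Then $\rho^2\le2\alpha+2\beta$ and $\|u-p\|^2\le2\alpha+2\chi$. Since $F$ is monotone and $p$ is a strong solution for $G$, we have $\Lambda\la G(w),w-p\ra\ge\|w-p\|^2$. So \eqref{eq:tail} at $u=p$ gives $\alpha\le\frac12(\alpha+\beta)+\zeta$, that is, $\alpha\le\beta+2\zeta$. For general $u$, the right-hand side of \eqref{eq:tail} is therefore at most
\[
\frac{2\chi+26\beta+28\zeta}{128}+\zeta\le\frac\chi2+\frac\beta4+128\Lambda(BE+\Gamma).
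\]
The left-hand side equals $\Lambda\E\la F(w),w-u\ra+\frac12\bigl(\beta+\chi-\|u-z\|^2\bigr)$. This proves \eqref{eq:cert} with the required parameters.
\end{proof}

For Algorithm \ref{alg:main} this gives the following rate.

\begin{theorem}\label{th:rate}
Let $g\in\cG(Q)$. If $J\ge1$, assume that $1600P\le\sqrt{M/L}$. Then Algorithm \ref{alg:main} makes $2\cdot32^JPK$ evaluations of $g$, and
\begin{equation}\label{eq:rate}
\Gap(\widehat x)\le\frac{2MR^2}{KP^2}+E_J,
\end{equation}
where
\begin{equation}\label{eq:EJ}
E_J\le C_q\,2^{12J}\,\eps_0P\sum_{j=1}^J\Theta_j^{\frac1{2-q}},\qquad
\Theta_j:=H_q(b_j)^2P_j^{3q-2}.
\end{equation}
\end{theorem}

\begin{proof}
The number of evaluations is immediate from the recursion. Every operator in the recursion has the form $g(x)+\mu x+v$, where
\[
0\le\mu\le\sum_{j=1}^J\frac1{\lambda_j}\le4M\sum_{j\ge1}16^{-j}\le M .
\]
So it is monotone and $2M$-Lipschitz, and it satisfies \eqref{eq:iso}.

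At level $j$, the number $\sigma$ of Lemma \ref{lem:level} is $\sigma_j=(640P_j)^2/M$, and $6L\sigma_j\le1$ by assumption. By Remark \ref{rem:quadratic}, inequality \eqref{eq:cycle} holds with $\Gamma_j=\Gamma(32b_j+1,\sigma_j)$. Since $H_q(32b+1)\le33H_q(b)$,
\[
\Gamma_j\le C_q\eps_0\bigl(H_q(b_j)P_j^q\bigr)^{\frac2{2-q}}=C_q\eps_0P_j\Theta_j^{\frac1{2-q}} .
\]
By Lemmas \ref{lem:base} and \ref{lem:level} and induction on $j$, every call of $\Cert_j$ returns a $(\lambda_j,E_j)$-certificate, where
\[
E_0=0,\qquad E_j=2^{12}b_jE_{j-1}+2^7\Gamma_j .
\]
Dividing this recursion by $P_j$ and solving it gives \eqref{eq:EJ}. Finally, by monotonicity and \eqref{eq:cert2}, for all $u\in Q$,
\[
\la g(u),\widehat x-u\ra\le\frac1K\sum_{k=1}^K\E\la g(w^{(k)}),w^{(k)}-u\ra\le\frac{\|u-z_0\|^2}{2K\lambda_J}+E_J .\qedhere
\]
\end{proof}

\subsection{Choice of the levels}

The sign of $3q-2$ in \eqref{eq:EJ} decides whether the error comes mainly from the outer levels or from the inner ones. We make the factors $b_j$ small at that end of the recursion, and let them grow doubly exponentially toward the other end.

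\begin{theorem}\label{th:upper}
With suitable $b_1,\dots,b_J$ and $K$, Algorithm \ref{alg:main} solves \eqref{eq:problem} for every $g\in\cG(Q)$ with at most $\Phi_q(\nu)N_*$ evaluations, where
\begin{equation}\label{eq:Phi}
\Phi_q(\nu)=
\begin{cases}
C_q, & q=0\ \text{ or }\ 1<q<2,\\
C_q(1+\ln\nu)^{C_q}, & 0<q\le1,\ q\ne2/3,\\
C_q\exp\bigl(C_q\sqrt{\ln\nu}\bigr), & q=2/3.
\end{cases}
\end{equation}
In particular, $\cN\le\Phi_q(\nu)N_*$.
\end{theorem}

\begin{proof}
We first show that every $P=4^a$, with an integer $a\ge1$, has a factorization $P=b_1\cdots b_J$ such that
\begin{equation}\label{eq:schedule}
32^J\le\Psi(P),\qquad E_J\le\Psi(P)\,\eps_0P^\gamma,
\end{equation}
where $\Psi$ is a function of the form \eqref{eq:Phi}. Note that
\[
\gamma=1+\frac{\max\{0,3q-2\}}{2-q}.
\]

If $q=0$ or $q>1$, take $J=1$. For $q=0$ we have $\Theta_1=1$. For $q>1$ the sums $H_q$ are bounded, so $\Theta_1\le C_qP^{3q-2}$.

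If $0<q\le1$ and $q\ne2/3$, put $\theta=|3q-2|/2$. Define
\[
a_0=0,\qquad a_i=\min\{a,\lfloor(1+\theta)a_{i-1}\rfloor+1\},
\]
and let $J$ be the first index with $a_J=a$. Then $J\le2+\ln a/\ln(1+\theta)$, so $J2^{12J}\le C_qa^{C_q}$. The integers $m_i=4^{a_i-a_{i-1}}$ have product $P$ and satisfy
\[
4\le m_i\le4(m_1\cdots m_{i-1})^\theta .
\]
We use $H_q(b)\le b$. For $q<2/3$, take $b_j=m_j$. Then
\[
\Theta_j\le16P_{j-1}^{2\theta}P_j^{-2\theta}\le16 .
\]
For $q>2/3$, take the reverse order $b_j=m_{J+1-j}$. Then
\[
\Theta_j\le16(P/P_j)^{2\theta}P_j^{2\theta}=16P^{3q-2}.
\]

If $q=2/3$, take $J\le\lceil\sqrt a\,\rceil$ factors with $4\le b_j\le4^{\lceil\sqrt a\,\rceil}$. Then $\Theta_j\le16^{\lceil\sqrt a\,\rceil}$. In all cases \eqref{eq:schedule} follows from \eqref{eq:EJ}.

Now put $\bar P=\nu/(1600\Psi(\nu))$. If $\bar P<4$, take $J=0$, so that $P=1$ and $E_J=0$. Otherwise, let $P$ be the largest power of $4$ not exceeding $\bar P$, factored as above. In this case $\nu$ equals the minimum in \eqref{eq:nu}. Hence $1600P\le\sqrt{M/L}$ and, since $\gamma\ge1$,
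\[
E_J\le\Psi(\nu)\,\eps_0\bar P^\gamma\le\frac{\eps_0\nu^\gamma}{1600}\le\frac\eps2 .
\]
In both cases $\bar P/4\le P\le\sqrt X$. Take $K=\lceil4X/P^2\rceil\le5X/P^2$. Then \eqref{eq:rate} gives $\Gap(\widehat x)\le\eps$, and the number of evaluations is at most
\[
10\Psi(\nu)X/P\le64000\,\Psi(\nu)^2X/\nu .
\]
The function $64000\,\Psi^2$ is again of the form \eqref{eq:Phi}.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

In this section we prove that $N_*$ cannot be improved.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that $\cN\ge cN_*$ for all values of the parameters. The bound already holds when $Q$ is a Euclidean ball.
\end{theorem}

We use the standard resisting oracle \cite{NY}, in the zero-chain form of \cite{CDHS}. The work lies in the constructions of Subsects.~\ref{sub:shift} and \ref{sub:priority}. Let $V_k\subset\R^d$ be the span of the first $k$ coordinate vectors $e_1,\dots,e_k$, with $V_0=\{0\}$. We write $\cG(\R^d)$ for the class of Definition \ref{def:complexity} on the whole space.

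\begin{lemma}\label{lem:resist}
Let $0\le N<d$, and let $h\in\cG(\R^d)$ satisfy $h(V_k)\subset V_{k+1}$ for all $k<d$. Suppose that some $u$ with $\|u\|\le R$ satisfies
\[
\la h(u),x-u\ra>\eps,\qquad\forall x\in V_N .
\]
Then $\cN>N$.
\end{lemma}

\begin{proof}
Let $n=d+N+1$, and let $Q\subset\R^n$ be the ball of radius $R$ around $z_0=0$. For a matrix $U$ with orthonormal columns $U_1,\dots,U_d$, put $g(x)=Uh(U^\top x)$. If $\psi$ is a model of $h$, then $\psi(U^\top x,U^\top y)$ is a model of $g$. Thus $g\in\cG(Q)$.

Given a method with $N$ queries, we choose the columns during its run. After the $k$-th query $y_k$, choose $U_k$ orthogonal to $y_1,\dots,y_k$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all queries and to the output $\widehat x$. Then $U^\top y_k\in V_{k-1}$, so $g(y_k)$ depends only on $U_1,\dots,U_k$, and the construction is consistent. Since $U^\top\widehat x\in V_N$,
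\[
\Gap(\widehat x)\ge\la g(Uu),\widehat x-Uu\ra=\la h(u),U^\top\widehat x-u\ra>\eps .\qedhere
\]
\end{proof}

Below, vectors of $\R^d$ are extended by zeros to two-sided sequences. For $a>0$ we put
\[
\varphi_a(x)=\frac12(a-x_1)^2+\frac12\sum_{i=1}^d(x_i-x_{i+1})^2 .
\]
This is Nesterov's quadratic \cite{NesterovBook}. Its gradient is $4$-Lipschitz and maps $V_k$ into $V_{k+1}$.

\subsection{Potential operators}

We first record the classical bound, in the form needed for the gap function.

\begin{lemma}\label{lem:potential}
$\cN\ge\max\{1,\sqrt X/16\}$.
\end{lemma}

\begin{proof}
All constant operators belong to the class, and no point of a ball solves \eqref{eq:problem} for two large opposite constants. Hence $\cN\ge1$.

Let $N\ge0$, $d=2N+1$, $a^2=R^2/(2N+2)$ and $h=\frac M4\nabla\varphi_a$. Let $u_1,\dots,u_d$ be obtained by piecewise linear interpolation of the values $a$, $a/4$, $0$ at the indices $0$, $N+1$, $2N+2$. Then $\|u\|\le R$ and $h(u)=-\frac{Ma}{8(N+1)}e_{N+1}$. Thus
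\[
\la h(u),x-u\ra=\frac{MR^2}{64(N+1)^2},\qquad\forall x\in V_N .
\]
For $N=\cN$, Lemma \ref{lem:resist} shows that this is at most $\eps$. So $2\cN\ge\cN+1\ge\sqrt X/8$.
\end{proof}

\subsection{Perturbation by a long shift}\label{sub:shift}

We now add to the quadratic a weak term that couples coordinate $i$ with coordinate $i+m$. Composing this term with a projection onto decreasing sequences makes it bounded independently of $d$.

\begin{lemma}\label{lem:shift}
Let $m\ge1$ be an integer, $\kappa=M/(7m^2)$ and $r=m\sqrt{56\eps/M}$. If $\kappa\le L$ or $\delta r^q\ge32\eps$, then
\[
\cN\ge\frac X{56m}-5m .
\]
\end{lemma}

\begin{proof}
Let $N$ be an integer with $0\le N\le X/(56m)-5m$. We show that $\cN>N$. Put $d=N+5m$ and $a=r/\sqrt m$, so that
\[
\kappa ma^2=\kappa r^2=8\eps,\qquad da^2\le R^2 .
\]
If $\kappa\le L$, let $Z=\R^d$. Otherwise, let $Z=\{x:a\ge x_1\ge\dots\ge x_d\ge0\}$. Define $h=\nabla f+A$, where
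\begin{align*}
f(x)&=\kappa m^2\varphi_a(x)+\frac\kappa2\|x-\Pi_Zx\|^2,\\
A(x)_i&=\kappa\bigl((\Pi_Zx)_{i+m}-(\Pi_Zx)_i\bigr),\qquad1\le i\le d .
\end{align*}
The function $\frac12\|x-\Pi_Zx\|^2$ is convex, with the $1$-Lipschitz gradient $x-\Pi_Zx$. So $h$ is Lipschitz with constant $4\kappa m^2+3\kappa\le M$.

\emph{Monotonicity.} Given $x$ and $y$, write $v=x-y$, $v'=\Pi_Zx-\Pi_Zy$ and $v''=v-v'$. Then $\la v',v''\ra\ge0$. Let $T$ be the unitary shift $(Tv)_i=v_{i+1}$ of two-sided sequences, and put
\[
D=\|T^mv-v\|=\|T^{-m}v-v\|\le m\|Tv-v\| .
\]
Then
\begin{align*}
\la\nabla f(x)-\nabla f(y),v\ra&=\kappa m^2\|Tv-v\|^2+\kappa\la v'',v\ra\ge\kappa D^2+\kappa\|v''\|^2,\\
\la A(x)-A(y),v\ra&=\kappa\la T^mv-v,v\ra-\kappa\la v'',T^{-m}v-v\ra\\
&\ge-\frac\kappa2D^2-\kappa D\|v''\| .
\end{align*}
The sum of the two lower bounds is nonnegative.

\emph{The model.} If $Z=\R^d$, then $h$ is affine and monotone, and its skew-symmetric part has norm at most $\kappa\le L$. So $h$ is the gradient of a convex quadratic plus a monotone $L$-Lipschitz operator, and Example \ref{ex:sum} applies.

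In the other case $\delta r^q\ge32\eps$. The entries of $-A(y)$ lie in $[0,\kappa a]$, and their sum telescopes to at most $\kappa ma$. The entries of $v'$ lie in $[-a,a]$. Hence
\begin{equation}\label{eq:Abounds}
\|A(y)\|\le\kappa r,\qquad\la A(y),v'\ra\le\kappa r^2 .
\end{equation}
For $q\ge1$ we get
\[
\|A(x)-A(y)\|\le2\kappa\min\{r,\|v\|\}\le16\eps r^{-q}\|v\|^{q-1}\le\frac\delta2\|v\|^{q-1},
\]
and Example \ref{ex:sum} applies again.

Let $q<1$. The standard inequality for convex functions with a Lipschitz gradient \cite[Theorem 2.1.5]{NesterovBook}, applied to the second term of $f$, gives
\[
f(x)-f(y)-\la\nabla f(y),v\ra\ge\frac\kappa2\|v''\|^2 .
\]
Therefore
\[
\la h(y),v\ra-f(x)+f(y)\le\la A(y),v\ra-\frac\kappa2\|v''\|^2 .
\]
By \eqref{eq:Abounds}, the right-hand side is at most $\kappa r\|v\|$. It is also at most
\[
\kappa r^2+\kappa r\|v''\|-\frac\kappa2\|v''\|^2\le\frac32\kappa r^2 .
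\]
So it does not exceed $12\eps\min\{1,\|v\|/r\}\le\delta\|v\|^q$, and Example \ref{ex:sub} applies.

\emph{The chain property.} Setting the coordinates after the $k$-th to zero maps $Z$ into $Z$ and does not increase the distance to any point of $V_k$. Thus $\Pi_Z(V_k)\subset V_k$. It follows that $A(V_k)\subset V_k$ and $h(V_k)\subset V_{k+1}$.

\emph{The gap.} Let $u_i=a$ for $1\le i\le N+m$, and let $u_{N+m+i}=a(1-\frac i{4m})$ for $1\le i\le4m$. Then $u\in Z$, $\|u\|\le R$, and the first $N$ entries of $h(u)$ vanish. Moreover,
\begin{align*}
\la\nabla f(u),u\ra&=\kappa m^2\sum_{i=1}^d(u_i-u_{i+1})^2=\frac{\kappa ma^2}4,\\
\la A(u),u\ra&\le\frac\kappa2\sum_{i=1}^d(u_{i+m}^2-u_i^2)=-\frac{\kappa ma^2}2 .
\end{align*}
Hence $\la h(u),x-u\ra\ge\kappa ma^2/4=2\eps$ for all $x\in V_N$, and Lemma \ref{lem:resist} applies.
\end{proof}

\subsection{Smoothing with priorities}\label{sub:priority}

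For $q<2/3$ a different operator is harder. We start from the nonsmooth function $-\min_ix_i$, a standard hard instance \cite{NY}, and smooth its subdifferential by a nonsymmetric matrix that favors earlier coordinates.

\begin{lemma}\label{lem:priority}
If $q\le1$ and $\nu\ge\eps/\eps_0$, then $\cN\ge N_*/50$.
\end{lemma}

\begin{proof}
Put $\tau=\sqrt{\eps/(M\nu)}$. Then $M\tau^2\le\eps_0$, which is equivalent to $M\tau^{2-q}\le\delta$. Let $N\ge0$ be an integer with $d:=N+1\le N_*/25$. Let $\mathcal S\subset\R^d$ be the standard simplex, and let $W$ be the matrix of partial sums, $(Wv)_j=v_1+\dots+v_j$. Then
\[
\la Wv,v\ra=\frac12\|v\|^2+\frac12\Bigl(\sum_iv_i\Bigr)^2\ge\frac12\|v\|^2 .
\]
So for every $x\in\R^d$ there is a unique $p=p(x)\in\mathcal S$ with
\begin{equation}\label{eq:p}
\la x+\tau Wp,\,p'-p\ra\ge0,\qquad\forall p'\in\mathcal S .
\end{equation}
Equivalently, $p$ is supported on the indices at which $x+\tau Wp$ is smallest. Define
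\[
h(x)=-\frac{M\tau}2p(x),\qquad f(x)=-\frac{M\tau}2\min_{1\le i\le d}x_i .
\]
Adding the inequalities \eqref{eq:p} for $x$ and for $y$ gives
\[
\la x-y,p(y)-p(x)\ra\ge\frac\tau2\|p(x)-p(y)\|^2 .
\]
Thus $h$ is monotone and $M$-Lipschitz.

\emph{The model.} The entries of $Wp(y)$ lie in $[0,1]$, so $\la p(y),y\ra\le\min_iy_i+\tau$. Also $\la p(y),x\ra\ge\min_ix_i$. Hence
\[
\la h(y),x-y\ra-f(x)+f(y)\le\frac{M\tau^2}2 .
\]
The left-hand side is also at most $M\tau\|x-y\|$, because $\|h(y)\|\le M\tau/2$ and $f$ is $M\tau/2$-Lipschitz. So it is at most $M\tau^{2-q}\|x-y\|^q\le\delta\|x-y\|^q$. By Example \ref{ex:sub}, $h\in\cG(\R^d)$.

\emph{The chain property.} Let $x\in V_k$ and $p=p(x)$, and suppose that $p_j>0$ for some $j>k+1$. Then $x_j=x_{k+1}=0$ and $(Wp)_j>(Wp)_{k+1}$. So the $j$-th entry of $x+\tau Wp$ is not the smallest, which is a contradiction. Hence $h(x)\in V_{k+1}$.

\emph{The gap.} Let $a=4\nu\tau$ and $u=(a+\tau,\dots,a+\tau,a)$. Then
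\[
\|u\|^2\le25d\nu^2\tau^2=25d\nu\eps/M\le R^2 .
\]
All entries of $u+\tau We_d$ are equal, so $p(u)=e_d$. For $x\in V_N$ we get
\[
\la h(u),x-u\ra=M\tau a/2=2\eps .
\]
By Lemma \ref{lem:resist}, $\cN\ge\lfloor N_*/25\rfloor$. Together with $\cN\ge1$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
At least one of the three entries of the minimum in \eqref{eq:nu} is at most $\nu$.

If $\sqrt X\le\nu$, then $N_*=\sqrt X$, and Lemma \ref{lem:potential} applies. If $q<2/3$ and $(\eps/\eps_0)^{1/\gamma}\le\nu$, then $\gamma=1$, and Lemma \ref{lem:priority} applies.

In the two remaining cases, take $m=\lceil25\nu\rceil\le26\nu$ in Lemma \ref{lem:shift}. If $\sqrt{M/L}\le\nu$, then $\kappa\le L$. If $q\ge2/3$ and
\[
\nu\ge(\eps/\eps_0)^{1/\gamma}=\sqrt{M/\eps}\,(\eps/\delta)^{1/q},
\]
then $r\ge25\sqrt{56}\,(\eps/\delta)^{1/q}\ge(32\eps/\delta)^{1/q}$, because $25\sqrt{56}>32^{3/2}$. So the lemma applies in both cases. Using $\nu\le\sqrt X\le16\cN$, we get
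\[
\cN\ge\frac{N_*}{1456}-130\nu\ge\frac{N_*}{1456}-2080\,\cN .\qedhere
\]
\end{proof}

\begin{remark}
The lower bound does not rely on the error term in condition (i). The models of Example \ref{ex:sum} satisfy (i) without it. In Example \ref{ex:sub} with $q\le1$, the function $\max\{f(x)-f(y),\la g(y),x-y\ra\}$ is a $(2\delta,0,q)$-model that also satisfies (i) without it. So removing this term from Definition \ref{def:model} changes only the constant $c$.
\end{remark}

\section{The threshold $q=2/3$}\label{sec:threshold}

The two bounds determine the dependence on the Lipschitz constant for every degree.

\begin{corollary}\label{cor:exponent}
Fix $q\in[0,2)$, $L\ge0$ and $\delta,R,\eps>0$. Then
\[
\lim_{M\to\infty}\frac{\ln\cN}{\ln M}=
\begin{cases}
\dfrac{2-2q}{2-q}, & 0\le q\le2/3,\\[8pt]
\dfrac12, & 2/3\le q<2.
\end{cases}
\]
\end{corollary}

\begin{proof}
By \eqref{eq:Nstar} and \eqref{eq:Ndelta}, this is the limit of $\ln N_*/\ln M$. Since $\nu\le\sqrt X$, we have $\Phi_q(\nu)=M^{o(1)}$. It remains to apply Theorems \ref{th:upper} and \ref{th:lower}.
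\end{proof}

\begin{remark}[\textit{Error accumulation}]
Let $L=0$, and let $N=\sqrt X>1$ be the order of the number of steps of the exact fast gradient method. Substituting $M=\eps N^2/R^2$ into \eqref{eq:Ndelta} shows that $N_*=N$ if and only if
\[
\eps\ge\delta R^q\max\bigl\{1,\,N^{1-3q/2}\bigr\}.
\]
So for $q<2/3$, the error term of the fast gradient estimates in \cite{Nabou,Alkousa} marks the accuracy below which no deterministic method for our problem keeps the fast gradient speed. At the other end, $N_*=X$ for $\eps\le\eps_0$. At such accuracies the hidden model saves at most a constant factor.
\end{remark}

\begin{remark}[\textit{A geometric mean}]
For $q\ge2/3$ we have $N_*=\sqrt{X\min\{X,Y\}}$, where
\[
Y=\max\left\{1,\ \frac{LR^2}\eps,\ \Bigl(\frac{\delta R^q}\eps\Bigr)^{2/q}\right\}.
\]
Up to constants, $Y$ is the iteration count that corresponds to the rate stated for Generalized Mirror Prox in \cite[Theorem 7.3]{Alkousa}. For $q<2/3$ this geometric mean law fails. This is a comparison of formulas only, and we do not use that theorem. In fact, the model alone cannot give arbitrary accuracy: for $q\le1$ and $\delta>0$, the function $\psi\equiv0$ is a model of all sufficiently small constant operators, and these have different solutions.
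\end{remark}

\begin{remark}[\textit{Reduction to degree zero}]\label{rem:reduction}
The analyses of the convex case in \cite{Nabou,Alkousa} replace $\delta t^q$ by a single majorant $\rho t^2+\widehat\delta$, with $\widehat\delta$ of order $\delta^{2/(2-q)}\rho^{-q/(2-q)}$, and then optimize over $\rho$. In our problem this loses a power of $M$. Fix $\delta$, $R$ and $\eps$. By Theorem \ref{th:lower} for degree zero, the resulting class has complexity at least of order
\[
\min\Bigl\{M,\ \max\bigl\{\sqrt{M\rho},\ M\rho^{-\frac q{2-q}}\bigr\}\Bigr\}\ge M^{\frac2{2+q}},\qquad M\ge1,
\]
whatever $\rho$ is. For every $q\in(0,2)$, the exponent $2/(2+q)$ is strictly larger than the one in Corollary \ref{cor:exponent}. Our analysis avoids this loss because Lemma \ref{lem:iso} uses the model at all scales at once.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied Lipschitz monotone variational inequalities that have a $(\delta,L,q)$-model to which the method has no access. We proved the bounds $cN_*\le\cN\le\Phi_q(\nu)N_*$ for their deterministic complexity, with $N_*$ given by \eqref{eq:Nstar}. The existence of a model of any positive degree lowers the exponent of the Lipschitz constant. From degree $2/3$ on, it lowers this exponent to $1/2$, its value in convex minimization.

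For $0<q\le1$ the two bounds differ by the slowly growing factor \eqref{eq:Phi}, and we do not know whether some such factor is necessary. The lower bound covers deterministic methods only. The method needs the values of the parameters, and its numerical constants are large and have not been optimized. An adaptive and practical version remains to be found.

\end{document}
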